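# The Price of Choosing a Satisficing Target after Conformal Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal robust satisficing uses $n$ i.i.d. calibration points to bound the probability that cost exceeds a target by more than a margin. The certificate of Zhao, Jiang and Qi (2026) has error of order $n^{-1/2}$, but its target must be fixed in advance. For convex decision problems, we determine how far this requirement can be relaxed. Given a countable menu of target–margin pairs, let $H$ be the smaller of two numbers: the length of the longest strictly convex decreasing chain in the menu, and the number of pieces of the fragility curve. A Bonferroni correction for only $H$ hypotheses, plus $O(n^{-1/2})$, certifies the whole menu. No method does better in the worst case: when $\ln H\le n^{2/3}$, the price of simultaneous validity is $\sqrt{\ln H/(2n)}$ up to $O(n^{-1/2})$. For fractional knapsacks with a large number $J$ of items and all rational pairs on offer, the worst-case price has order $\min\{1,\sqrt{\ln J/n}\}$ under Box and Budget scores, but $\min\{1,\sqrt{J/n}\}$ under Ellipsoid scores. In contrast, suppose that $q$ targets and a margin minimize a convex preference fixed in advance, subject to an empirical risk limit and with lexicographic tie-breaking. Then a correction of order $\sqrt{q/n}$ suffices at all risk levels, whatever the number of pieces. This bound extends to convex scenario programs with optimal discarding. It removes the logarithm from the sampling-and-discarding guarantee when a constant fraction of the scenarios is discarded.

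## 1. Introduction

A manager who works with a black-box forecast often states a cost target and asks how badly it might be missed. Zhao, Jiang and Qi (2026), henceforth ZJQ, address this question with Conformal Robust Satisficing (ConfRS). In each context, ConfRS selects the decision of least *fragility*, that is, of least excess over the target $\tau$ per unit of conformal score.

The product of the fragility and the realized score bounds the realized excess. Let $\hat r(\tau,\Delta)$ be the fraction of $n$ calibration points at which this product exceeds a margin $\Delta$. Proposition 3 of ZJQ states that, for a fixed target and with confidence $1-\epsilon$,
$$
\mathbb P\{\text{cost}>\tau+\Delta\}\le \hat r(\tau,\Delta)+\sqrt{\frac{\ln(1/\epsilon)}{2n}}. \tag{1}
$$

A natural use of (1) is to compute it for many targets and adopt the most attractive offer. This use lies outside the guarantee. *By how much must a certificate be weakened if the target is chosen after the calibration data have been seen?*

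One might expect the answer to be "hardly at all." The target is a single number, and fragility is convex and monotone in it. Moreover, Corollary 1 of ZJQ estimates a given target-to-coverage map uniformly at rate $n^{-1/2}$. However, the fragility curves of different contexts can cross, and each crossing gives the decision maker another chance to fit noise.

The paper makes three contributions.

1. *A sharp price for every menu.* We identify the effective number $H$ of options in a countable menu of target–margin pairs. For convex problems, replacing $\epsilon$ by $\epsilon/H$ in (1) and adding $O(n^{-1/2})$ makes the certificate simultaneous (Theorem 1). For $\ln H\le n^{2/3}$, a worst-case lower bound matches the leading constant (Theorem 2). It applies to every method, including those that use raw outcomes instead of scores.

2. *A logarithm-free guarantee for optimized targets.* If $q$ targets and a margin minimize a fixed convex preference subject to $\hat r\le\gamma$, with lexicographic tie-breaking, then (1) holds for all $\gamma$ at once after adding $O(\sqrt{q/n})$. This order is optimal. The result follows from a theorem on general convex scenario programs (Theorem 3).

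3. *A separation between score geometries.* In the $J$-item fractional knapsack, the worst-case effective number of options is polynomial in $J$ under Box and Budget scores and exponential under Ellipsoid scores (Theorem 4).

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4–6 present the three contributions, and Section 7 concludes. The theorems are proved in Appendix A.

## 2. Related Literature

Robust satisficing was developed for distributional ambiguity by Long et al. (2023). ZJQ introduced its conformal version and proved that fragility is convex in the target. They state (1) only for a fixed target, so our lower bounds limit extensions of their result and do not contradict it. Their other certificate, which multiplies fragility by a conformal quantile, does hold for all targets. Its cost threshold varies with the context, however, so it does not certify a common threshold $\tau+\Delta$.

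Selection after calibration is well understood for nested or monotone families, where confidence bands give the rate $n^{-1/2}$ (Sarkar and Kuchibhotla 2023, Nguyen et al. 2024). For finite families one can use multiple testing or a fresh sample (Angelopoulos et al. 2025, Yang and Kuchibhotla 2025). Balcan et al. (2021) show that the complexity of parameter tuning is logarithmic in the number of pieces of the performance curve. The dependence of Theorem 1 on pieces follows their principle. To our knowledge, the characterization by convex chains, which needs no bound on pieces, is new, as is its sharp constant. Our chaining lemma is a variant of known bounds with the optimal exponent (Talagrand 1994).

Minimizing a convex objective subject to an empirical risk limit is a scenario program with optimal discarding. The general bounds of Campi and Garatti (2011) and Calafiore (2010) give excess risk of order $\sqrt{\ell\ln(n/\ell)/n}$ in dimension $\ell\ge2$ when a constant fraction of scenarios is removed. Sharper laws are known for cascaded removal of support constraints (Romao et al. 2023) and for rules with a projective boundary (Calafiore 2026). For general agnostic compression schemes, the logarithm is necessary (Hanneke and Kontorovich 2019). We are not aware of an earlier bound that removes it for optimal discarding with arbitrary convex constraints. Our proof combines the support-set argument of Calafiore and Campi (2005) with the packing argument of Dudley (1978).

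## 3. Problem Setup and Simultaneous Certificates

### 3.1. Fragility-Scaled Scores

An *instance* consists of a fixed score $s(z,d)\ge0$, a support $\mathfrak D$, a decision set $\mathcal X$ and a cost $a(x,d)$. It does not include the law $P$ of the context–outcome pair $(Z,D)$. In context $z$, the fragility at target $\tau$ is
$$
\kappa(z,\tau)=\min_{x\in\mathcal X,\ k\ge0}\{k:\ a(x,d)-\tau\le k\,s(z,d)\ \text{ for all } d\in\mathfrak D\}.
$$
Let $x^*(z,\tau)$ be a minimizer. The fragility-scaled score is $R(\tau)=\kappa(Z,\tau)\,s(Z,D)$. If the target is infeasible, we set $\kappa=R=+\infty$ and count the observation as a violation. Theorems 2 and 4 obtain their lower bounds at targets that are feasible in every context.

**Assumption 1.** The set $\mathcal X$ is compact and convex, $a(\cdot,d)$ is continuous and convex, and the set of feasible targets is closed in each context. The $n$ calibration pairs and the test pair are i.i.d. with law $P$.

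The feasible triples $(x,k,\tau)$ form a closed convex set. Hence $R(\cdot)$ is convex, nonincreasing and lower semicontinuous. Define
$$
p(\tau,\Delta)=P\{a(x^*(Z,\tau),D)>\tau+\Delta\},\qquad r(\tau,\Delta)=P\{R(\tau)>\Delta\}.
$$
The satisficing constraint gives $p\le r$, and $\hat r$ is the empirical version of $r$. As is customary in scenario optimization, we take all optimizers and events to be measurable. The letters $c$ and $C$ denote positive absolute constants, which we do not optimize.

An instance has at most $M$ *pieces* if, for each $z$, the real line splits into at most $M$ intervals on each of which $\kappa(z,\cdot)^2$ is a polynomial of degree at most two or is identically $+\infty$. For piecewise linear fragility, the pieces correspond to the steps of the reliability–target map in Figure 3 of ZJQ. We write $M=\infty$ when no bound is assumed.

**Example 1 (Fractional Knapsack).** Let $\mathcal X=\{x\in[0,1]^J:\pi^\top x\le b\}$ with positive prices and budget. Let $\mathfrak D=\mathbb R^J$ and $a(x,d)=c_0-d^\top x$, where the constant $c_0$ only shifts the targets. If the score is a norm of the forecast error $d-\hat d(z)$, then
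$$
\kappa(z,\tau)=\min\{\|x\|_*:\ x\in\mathcal X,\ \hat d(z)^\top x\ge c_0-\tau\}. \tag{2}
$$
The three score geometries of ZJQ are listed below. The positive scales $\beta_j$ and $\beta$ may depend on $z$, while $\Sigma\succ0$ is fixed.

| Geometry | Score | Dual norm on $\mathcal X$ |
|---|---|---|
| Box | $\max_j\lvert d_j-\hat d_j\rvert/\beta_j$ | $\sum_j\beta_jx_j$ |
| Budget | $\sum_j\lvert d_j-\hat d_j\rvert/\beta_j$ | $\max_j\beta_jx_j$ |
| Ellipsoid | $\sqrt{(d-\hat d)^\top\Sigma^{-1}(d-\hat d)}/\beta$ | $\beta\sqrt{x^\top\Sigma x}$ |

### 3.2. Menus and Their Price

A *menu* is a nonempty countable set $\Gamma\subset\mathbb R\times(0,\infty)$ of pairs $(\tau,\Delta)$, fixed before calibration. A *certificate* maps the calibration sample to a function $U$ on $\Gamma$. It may be randomized and may use full knowledge of the instance. It is *valid* if, under every law $P$, with probability at least $0.9$ we have $p\le U$ on all of $\Gamma$. Validity protects every way of choosing from the menu.

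**Definition 1 (Price).** For a given instance, $\Pi_n(\Gamma)$ is the infimum of all $t\ge0$ for which some valid certificate satisfies
$$
\mathbb P\{U(\tau,\Delta)<r(\tau,\Delta)+t\}>\tfrac12
$$
under every law $P$ and at every fixed pair $(\tau,\Delta)\in\Gamma$.

Tightness is required only at one fixed pair at a time. A lower bound on the price therefore says that simultaneous validity harms even a user who knew the target in advance.

## 4. The Price of a Menu

Following the terminology of Erdős and Szekeres (1935), we call convex chains cups.

**Definition 2 (Cup Number).** Pairs $(\tau_1,\Delta_1),\dots,(\tau_h,\Delta_h)$ with $\tau_1<\dots<\tau_h$ form a *cup* if the slopes between consecutive pairs are negative and strictly increasing. The cup number $h(\Gamma)$ is the supremum of the sizes of the cups in $\Gamma$.

**Theorem 1 (Simultaneous Certificate).** *Suppose Assumption 1 holds and the instance has at most $M$ pieces. Let $H=\min\{h(\Gamma),M\}$ be finite. For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
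$$
p\le r\le\hat r+\sqrt{\frac{\ln(H/\epsilon)}{2n}}+\frac C{\sqrt n}\qquad\text{on all of }\Gamma .
$$
*In particular, $\Pi_n(\Gamma)\le\sqrt{\ln H/(2n)}+C/\sqrt n$.*

However large the menu is, it behaves like a list of $H$ hypotheses. The next result shows that a cup can make all of them independent.

**Theorem 2 (Lower Bound for Every Method).** *Suppose $\Gamma$ contains a cup of size $H$. For each of the Box and Budget scores, there is a fractional knapsack with $H$ items and $H+2$ pieces such that:*

*(i) $\Pi_n(\Gamma)\ge\sqrt{\ln H/(2n)}-2/\sqrt n$ if $\ln H\le n^{2/3}$;*

*(ii) $\Pi_n(\Gamma)\ge\frac1{10}\min\{1,\sqrt{\ln H/n}\}$ if $\ln H\ge8$;*

*(iii) $\Pi_n(\Gamma)\ge1-(100/H)^{1/n}$.*

Applying Theorem 2 to a cup of size $\min\{h(\Gamma),M-2\}$ gives the following characterization.

**Corollary 1.** *Let $3\le M\le\infty$ and $H=\min\{h(\Gamma),M\}$. Consider all instances that satisfy Assumption 1 and have at most $M$ pieces. If $\ln H\le n^{2/3}$, the worst-case price of $\Gamma$ is within $C/\sqrt n$ of $\sqrt{\ln H/(2n)}$. If $H=\infty$, the worst-case price is $1$ for every $n$.*

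The table illustrates the corollary for $M=\infty$ and $\ln N\le n^{2/3}$.

| Menu | Cup number | Worst-case price, up to $C/\sqrt n$ |
|---|---|---|
| Fixed target, or fixed margin | $1$ | $0$ |
| Fixed total $\tau+\Delta$ | at most $2$ | $0$ |
| Evenly spaced $N\times N$ grid | $\Theta(N^{2/3})$ | $\sqrt{\ln N/(3n)}$ |
| Geometrically spaced positive $N\times N$ grid | $N$ | $\sqrt{\ln N/(2n)}$ |
| All rational pairs | $\infty$ | $1$ |

The third row uses the theorem of Jarník (1926) that the longest strictly convex chain in an $N\times N$ lattice has $\Theta(N^{2/3})$ points. In the fourth row, the antidiagonal is a cup. Thus a union bound over the $N$ targets is asymptotically optimal for a geometric grid, but wasteful for an even one.

## 5. Targets Chosen by Optimization

Corollary 1 rules out a useful general guarantee for arbitrary choices. We now show that a choice made by convex optimization is much safer.

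### 5.1. Convex Scenario Programs with Optimal Discarding

Let $\mathcal Y\subseteq\mathbb R^\ell$ be nonempty, closed and convex. Fix a continuous convex preference $u:\mathcal Y\to\mathbb R$ with bounded sublevel sets. Let $K,K_1,\dots,K_n$ be i.i.d. random closed convex subsets of $\mathcal Y$, and put
$$
r(y)=\mathbb P\{y\notin K\},\qquad \hat r(y)=\frac1n\,\#\{i:y\notin K_i\}.
$$
Whenever $\{y:\hat r(y)\le\gamma\}$ is nonempty, let $\hat y_\gamma$ minimize $u$ over it, with ties broken lexicographically.

**Theorem 3 (Optimal Discarding).** *For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
$$
r(\hat y_\gamma)\le\hat r(\hat y_\gamma)+\sqrt{\frac{\ln(1/\epsilon)}{2n}}+C\sqrt{\frac{\ell}{n}}
$$
*simultaneously for all $\gamma$ at which $\hat y_\gamma$ is defined.*

The violation events may have infinite VC dimension, and $\hat r$ need not converge uniformly. The proof shows instead that the points that are nearly efficient for the trade-off between $u$ and $r$ have small metric entropy, and that the optimizer selects only such points. The improvement concerns risk levels of constant order. When few scenarios are discarded, the classical bounds remain sharper.

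### 5.2. Consequences for Satisficing

Remark 2 of ZJQ allows $q$ costs $a_1,\dots,a_q$, each with its own target $\tau_i$ and fragility $k_i$. For fixed weights $w_i>0$, let $\kappa(z,\tau)$ be the minimum of $\sum_iw_ik_i$. The weighted excess $\sum_iw_i(a_i-\tau_i)_+$ is then at most $R(\tau)$. Let $p(\tau,\Delta)$ be the probability that this excess is greater than $\Delta$.

Under Assumption 1 for each cost, the set $K=\{(\tau,\Delta):R(\tau)\le\Delta\}$ is again closed and convex. Theorem 3 therefore applies with $\ell=q+1$.

**Corollary 2.** *Suppose Assumption 1 holds for each cost. Fix a nonempty compact convex set $\mathcal T\subset\mathbb R^q$ of targets, and a preference $u$ on $\mathcal Y=\mathcal T\times[0,\infty)$ as in Section 5.1. With probability at least $1-\epsilon$, all the selected pairs satisfy*
$$
p(\hat\tau_\gamma,\hat\Delta_\gamma)\le\gamma+\sqrt{\frac{\ln(1/\epsilon)}{2n}}+C\sqrt{\frac qn}.
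$$

For example, take $q=1$ and $u=\tau+\Delta$. A manager may compute the smallest certified total cost at each risk level, inspect the whole curve and choose any point on it. The rate remains $n^{-1/2}$ for every score.

**Remark 1 (The Order Is Optimal).** Let $q\le n$ be even and $\mathcal T=\{\tau\ge0:\tau_{2i-1}+\tau_{2i}=1\text{ for all }i\}$. Take $a_i(x,d)=d_i$ and the unit Box score. Let $Z$ be uniform on $\{1,\dots,q\}$, and let $D=\hat d(Z)$ be the $Z$th unit vector. A violation occurs unless $\tau_Z=1$, so $p\ge1/2$ everywhere. If $N_z$ counts the calibration points with context $z$, then
$$
\min\hat r=\frac12-\frac1{2n}\sum_i|N_{2i-1}-N_{2i}|.
$$
Each difference has variance $v=2n/q$ and fourth moment at most $4v^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt v/2$. The expected gap $p-\hat r$ at the smallest feasible $\gamma$ is thus at least $\frac16\sqrt{q/n}$.

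**Remark 2 (The Preference Must Be Fixed).** Even the weight $\lambda$ in $u=\tau+\lambda\Delta$ cannot be chosen afterwards. Appendix A.2 gives, for each $n$, a knapsack with the following property. With probability at least $0.99$, some weight selects a pair with $\hat r=0$ and $p=0.99$.

## 6. Application: The Fractional Knapsack

We return to unrestricted choice, and let $\Gamma_{\mathbb Q}$ be the menu of all rational pairs.

**Theorem 4 (Score Geometry).** *For $J\ge C$ and every $n$, the worst-case value of $\Pi_n(\Gamma_{\mathbb Q})$ over the $J$-item knapsacks of Example 1 is, up to absolute constant factors,*
$$
\min\Big\{1,\sqrt{\frac{\ln J}n}\Big\}\ \text{ for Box and Budget scores},\qquad
\min\Big\{1,\sqrt{\frac Jn}\Big\}\ \text{ for Ellipsoid scores}.
$$
*If $\ln J\le n^{2/3}$, then up to $C/\sqrt n$ the Budget price equals $\sqrt{\ln J/(2n)}$, and the Box price lies between $\sqrt{\ln J/(2n)}$ and $\sqrt{\ln J/n}$.*

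Under an Ellipsoid score, one target and one margin can therefore overfit as much as $J$ free parameters. The lower bound uses a single, badly conditioned matrix $\Sigma$ and no residual scaling. It holds even when the distribution of contexts is known.

The construction encodes the iterated tent map, a device familiar from Yarotsky (2017). Exponentially long solution paths of quadratic programs were known before (Gärtner et al. 2012). Here the paths of different contexts must also realize every pattern of violations.

## 7. Concluding Remarks

For convex problems, the cost of choosing a target after calibration depends on how the choice is made. In the worst case, a free choice pays for the longest cup in the menu or for the pieces of the fragility curve, whichever is smaller. Optimizing a fixed convex preference pays only for the number of targets.

Three questions remain open. The first is the leading constant for the Box knapsack, where our bounds differ by a factor of $\sqrt2$. The second is the analogue of Corollary 1 for several targets. The third is a version of Theorem 3 whose error shrinks with the risk level.

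## Appendix A. Proofs

We use the inequalities of Hoeffding, McDiarmid and Bernstein (Boucheron et al. 2013). The last is used in the following form. An average of $n$ i.i.d. variables in $[-1,1]$ with second moment at most $v$ falls below its mean by more than $\sqrt{2vx/n}+2x/n$ with probability at most $e^{-x}$.

For an event $F$, write $G(F)=P(F)-P_n(F)$, where $P_n$ is the empirical law. The *distance* between two events is the probability of their symmetric difference.

### A.1. A Chaining Lemma

**Lemma A.1.** *Let $H\ge1$ and $1\le\ell\le n$, and let $m\ge0$ be an integer with $2^m\le2n/\ell$. Let $\mathcal B_0,\dots,\mathcal B_m$ be nonrandom finite families of events with $\ln|\mathcal B_j|\le\ln H+6\ell(j+1)$. Call $F\in\mathcal B_m$ linked if, for each $j\le m$, it is within distance $14\cdot2^{-j}$ of some $F_j\in\mathcal B_j$. With probability at least $1-\epsilon$, every linked $F$ satisfies*
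$$
G(F)\le\sqrt{\frac{\ln(H/\epsilon)}{2n}}+C\sqrt{\frac\ell n}.
$$

*Proof.* Put $L=\ln(H/\epsilon)$ and $i=\min\{m,\lceil\sqrt{L/\ell}\,\rceil\}$, so that $\ell(i+1)\le\sqrt{L\ell}+2\ell$. By Hoeffding's inequality, except with probability $\epsilon/2$, every $F'\in\mathcal B_i$ satisfies
$$
G(F')\le\sqrt{\frac{L+\ln2+6\ell(i+1)}{2n}}\le\frac{\sqrt L+4\sqrt\ell}{\sqrt{2n}}.
$$

For $i<j\le m$ we have $L\le\ell j^2$. Hence $x_j=\ln(|\mathcal B_j||\mathcal B_{j-1}|2^{j+1}/\epsilon)$ is at most $C\ell j^2$. Consider the pairs $(F',F'')\in\mathcal B_j\times\mathcal B_{j-1}$ at distance at most $42\cdot2^{-j}$. By Bernstein's inequality with $x=x_j$, except with probability $\epsilon2^{-j-1}$, they all satisfy
$$
G(F')-G(F'')\le Cj2^{-j/2}\sqrt{\ell/n}+C\ell j^2/n .
$$

For a linked $F$, take $F_m=F$ and telescope down to $F_i$. Consecutive events are within distance $42\cdot2^{-j}$. The increments sum to at most $C\sqrt{\ell/n}+C\ell m^3/n$, and $m^3\le C\sqrt{n/\ell}$. ∎

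### A.2. Proofs for Section 4

**Proof of Theorem 1.** The failure events of increasing finite submenus increase to that of $\Gamma$. We may therefore assume that $\Gamma$ is finite, with targets $t_1<\dots<t_N$.

*Step 1: few crossings.* If $h(\Gamma)<M$, replace each curve $R$ by the function whose epigraph is
$$
\operatorname{conv}(\Gamma\cap\operatorname{epi}R)+\mathbb R_+^2 .
$$
This set lies in $\operatorname{epi}R$ because $R$ is convex and nonincreasing. It contains the same menu points, so $r$ and $\hat r$ are unchanged on $\Gamma$. Its vertices form a cup, so the new function has at most $h(\Gamma)+1$ pieces.

In either case, every curve now has at most $2H$ pieces. Two curves $R,R'$ have a common partition into fewer than $4H$ intervals. On each interval, the indicator of $R'\le R$ changes at most twice, as one sees by comparing squares. Allowing one more change between intervals, it changes at most $12H$ times in all. The same holds for the indicator of $R'<R$.

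*Step 2: ranks.* Attach an independent uniform variable $\xi$ to each observation. Given $(R,\xi)$, let $v(\tau)$ be the probability that an independent copy $(R'(\tau),\xi')$ is lexicographically smaller than $(R(\tau),\xi)$. Each $v(\tau)$ is uniform on $[0,1]$, and Step 1 gives
$$
\sum_i|v(t_{i+1})-v(t_i)|\le12H .
$$
Moreover, $R(\tau)\le\Delta$ implies $v(\tau)\le1-r(\tau,\Delta)$.

*Step 3: inner approximations.* Let $\delta=2^{-j}$ and $W(t_l)=\sum_{i<l}\mathbb E|v(t_{i+1})-v(t_i)|$. Group the targets by the value of $\lfloor W/\delta^2\rfloor$. There are at most $12H\delta^{-2}+1$ groups. On each group the expected oscillation of $v$ is at most $\delta^2$, so the oscillation exceeds $\delta$ with probability at most $\delta$.

Let $\mathcal B_j$ consist of the events $\{\min_{t\in I}v(t)>\theta\}$, where $I$ is a group and $\theta\in\{0,\delta,\dots,1\}$. Then $|\mathcal B_j|\le26H\,8^j$.

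Given $(\tau,\Delta)\in\Gamma$, take the group containing $\tau$ and the least $\theta\ge1-r(\tau,\Delta)$. By Step 2, the resulting event $F_j$ is contained in $E=\{R(\tau)>\Delta\}$. Also
$$
P(F_j)\ge P\{v(\tau)>\theta+\delta\}-\delta\ge P(E)-3\delta .
$$

Take $m=\lceil\frac12\log_2n\rceil$. Then $F_m$ is linked and $G(E)\le G(F_m)+3/\sqrt n$. Lemma A.1 with $\ell=1$ proves the first claim.

For the price, use this certificate with $\epsilon=0.1$. At a fixed pair, $\hat r<r+n^{-1/2}$ with probability at least $1-e^{-2}$. ∎

**Proof of Theorem 2.** *Step 1: the instances.* Let $(\tau_j,\Delta_j)$, $j\le H$, be the cup. Choose $c_0$ so large that appending $(\tau_{H+1},0)=(c_0,0)$ gives a longer cup. The contexts are the vectors $z\in\{0,1\}^H$. Put $y_j=\Delta_j+\zeta z_j$ and $y_{H+1}=0$. Here $\zeta>0$ is small enough that the points $(\tau_j,y_j)$ form a cup for every $z$. Let the knapsack budget be slack, so that $\mathcal X=[0,1]^H$.

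For the Box score, set $\hat d_j=\tau_{j+1}-\tau_j$ and $\beta_j=y_j-y_{j+1}$. The ratios $\beta_j/\hat d_j$ strictly decrease in $j$. Hence, at target $\tau_j$, problem (2) selects exactly the items $j,\dots,H$ and has value $y_j$. The outcome $D=\hat d-(\beta_1,\dots,\beta_H)$ has score $1$ and gives cost $\tau_j+y_j$.

For the Budget score, set $\beta_j=y_j$. Let $\varphi$ interpolate the points $(y_j,c_0-\tau_j)$, $j\le H+1$, linearly and be constant beyond $y_1$. It is concave, vanishes at $0$, and has a strict kink at each of $y_1,\dots,y_H$. Thus
$$
\varphi(k)=\sum_{i=1}^H\hat d_i\min\{1,k/y_i\}
$$
for some positive numbers $\hat d_i$, which we take as the forecast. At target $\tau_j$, problem (2) has value $y_j$ and unique solution $x_i=\min\{1,y_j/y_i\}$. Let $D$ be $\hat d$ with its first coordinate lowered by $y_1$. This outcome has score $1$ and gives cost $\tau_j+y_j$.

In both instances, $\kappa(z,\cdot)$ interpolates the points $(\tau_j,y_j)$ and has $H+2$ pieces. For these outcomes,
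$$
p(\tau_j,\Delta_j)=r(\tau_j,\Delta_j)=P\{Z_j=1\}.
$$

*Step 2: a testing bound.* Each claim is trivial or vacuous unless $H>100$. Fix $0\le\rho_0<\rho_1<1$. Draw $\sigma$ uniformly from $\{0,1\}^H$. Given $\sigma$, let the coordinates $Z_j$ be independent Bernoulli variables with means $\rho_{\sigma_j}$. Let $\Lambda_j$ be the likelihood ratio of $\rho_1$ to $\rho_0$ for the $n$ observed values of $Z_j$. We claim that $\Pi_n(\Gamma)\ge\rho_1-\rho_0$ whenever
$$
\mathbb P\{\Lambda_j<100/H\mid\sigma_j=0\}\le1/9. \tag{A.1}
$$

Let $U$ be valid, and put
$$
A=\{j:\ U(\tau_j,\Delta_j)<\rho_1\ \text{ and }\ \Lambda_j\ge100/H\}.
$$
The inequality $p\le U$ requires $\sigma_j=0$ for all $j\in A$. Given the sample and the randomness of $U$, the $\sigma_j$ are independent, and $\sigma_j=0$ has probability $1/(1+\Lambda_j)$. When $|A|\ge H/20$, the certificate therefore holds with conditional probability at most
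$$
(1+100/H)^{-H/20}\le2^{-5}.
$$
Validity gives $\mathbb P\{|A|\ge H/20\}\le0.104$.

A uniformly random index $j$ thus lies in $A$ with probability at most $0.154$, and with probability at most $0.31$ given $\sigma_j=0$. By (A.1),
$$
\mathbb P\{U(\tau_j,\Delta_j)<\rho_1\mid\sigma_j=0\}\le0.31+\tfrac19<\tfrac12 .
$$
Hence there are fixed $\sigma$ and $j$ for which $r(\tau_j,\Delta_j)=\rho_0$, yet $U(\tau_j,\Delta_j)\ge\rho_1$ with probability greater than $1/2$. This proves the claim.

*Step 3: parameters.* For (iii), take $\rho_0=0$ and $\rho_1=1-(100/H)^{1/n}$. Then $\Lambda_j=100/H$ almost surely given $\sigma_j=0$.

For (i) and (ii), take $\rho_0=\frac12-t$ and $\rho_1=\frac12$, with $0<t<\frac12$. Given $\sigma_j=0$, the variable $-\ln\Lambda_j$ has mean
$$
n\sum_{i\ge1}\frac{(2t)^{2i}}{2i(2i-1)}\le2nt^2+4nt^4 .
$$
Its standard deviation is $\sqrt{n(1-4t^2)}\,\operatorname{artanh}(2t)\le2t\sqrt n$. Write $x=t\sqrt n$. By Chebyshev's inequality, (A.1) holds if
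$$
2x^2+4x^4/n+6x+\ln100\le\ln H. \tag{A.2}
$$

For (i), let $x=\sqrt{\ln H/2}-2$, which we may assume positive. The hypothesis gives $(x+2)^3\le n/2$. Hence $t<1/2$ and $4x^4/n\le2x$, so the left side of (A.2) is at most $2(x+2)^2=\ln H$.

For (ii), let $t=\frac1{10}\min\{1,\sqrt{\ln H/n}\}$. The left side of (A.2) is at most $0.03\ln H+0.6\sqrt{\ln H}+4.7$, which is at most $\ln H$ when $\ln H\ge8$. ∎

**The example in Remark 2.** Use the Box instance above with $\mathcal T=[\tau_1,c_0]$ and $H=5\cdot100^n$. Let the $Z_j$ be independent with mean $0.99$. With probability at least $1-e^{-5}$, some coordinate $j$ vanishes at all calibration points. Then $\hat r(\tau_j,\Delta_j)=0$ and $p(\tau_j,\Delta_j)=0.99$.

Every curve $R$ lies on or above the curve of the context $z=0$, and $(\tau_j,\Delta_j)$ is a vertex of that curve. For a suitable $\lambda>0$, this pair is therefore the unique minimizer of $\tau+\lambda\Delta$ subject to $\hat r=0$. ∎

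### A.3. Proofs for Section 5

Order $\mathcal Y$ first by $u$ and then lexicographically, and denote the order by $\prec$. Every nonempty closed subset of $\mathcal Y$ has a least element. Since $u$ is convex, each set $\{y':y'\prec y\}$ is convex.

For an index set $I$, let $y_I$ be the least point of $\mathcal Y\cap\bigcap_{i\in I}K_i$, if there is one. Then
$$
y_I=y_B\quad\text{for some }B\subseteq I\text{ with }|B|\le\ell. \tag{A.3}
$$
Indeed, the sets $K_i$, $i\in I$, and $\{y\prec y_I\}$ have empty intersection. By Helly's theorem, so do at most $\ell+1$ of them, and $\{y\prec y_I\}$ must be among these.

A sample of size $s\ge\ell$ has at most $(es/\ell)^\ell$ index sets $B$ with $|B|\le\ell$. To apply a concentration inequality at $y_B$, we condition on $(K_i)_{i\in B}$ and replace those observations by fresh ones in the empirical average. This *resampling* changes any empirical probability by at most $\ell/s$.

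Let $E(y)=\{y\notin K\}$, and define the nearly efficient points
$$
\mathcal V_\delta=\{y\in\mathcal Y:\ r(y')\ge r(y)-\delta\ \text{ for all }y'\prec y\}.
$$

**Lemma A.2.** *Let $\delta=2^{-j}$ with $j\ge0$. There is a nonrandom family $\mathcal B_j$ with $\ln|\mathcal B_j|\le6\ell(j+1)$ such that every $E(y)$, $y\in\mathcal V_\delta$, is within distance $7\delta$ of a member of $\mathcal B_j$.*

*Proof.* Put $s=100\ell\,8^j$ and $N_0=(es/\ell)^\ell$, so that $\ln N_0\le6\ell(j+1)$. Suppose that $Q\subseteq\mathcal V_\delta$ has $\lfloor N_0\rfloor+1$ points whose events are pairwise more than $7\delta$ apart. Draw an auxiliary sample of size $s$, with empirical law $P_s$, and consider these conditions:

- $P_s(E(y))\le r(y)+\delta$ for all $y\in Q$;
- $P_s(E(y)\triangle E(y'))>6\delta$ for all distinct $y,y'\in Q$;
- $P_s(E(y_B))\ge r(y_B)-\delta$ whenever $|B|\le\ell$ and $y_B$ exists.

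There are at most $7N_0^2$ inequalities. By Hoeffding's inequality, with resampling for the third kind, each fails with probability at most $e^{-s\delta^2/2}=e^{-50\ell2^j}$. The sum of these probabilities is less than one, so some sample satisfies all the conditions.

Fix such a sample. For $y\in Q$, let $I=\{i:y\in K_i\}$ and $f(y)=y_I$. Then $f(y)\preceq y$, so $r(f(y))\ge r(y)-\delta$. Every sampled set that contains $y$ also contains $f(y)$. By (A.3) and the first and third conditions,
$$
P_s\big(E(y)\triangle E(f(y))\big)=P_s(E(y))-P_s(E(f(y)))\le3\delta .
$$
The second condition now makes $f$ injective. But $f$ takes at most $N_0$ values by (A.3), a contradiction.

Thus every such separated set has at most $N_0$ points. The events of a maximal one form the required family. ∎

**Proof of Theorem 3.** Put $\nu=n/\ell$ and $L=\ln(1/\epsilon)$. By enlarging $C$, we may assume that $\nu$ exceeds any given absolute constant.

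Each $\hat y_\gamma$ equals $y_I$ for $I=\{i:\hat y_\gamma\in K_i\}$. By (A.3), it is one of at most $(e\nu)^\ell$ points $y_B$.

Suppose first that $L\ge\ell\ln^2(e\nu)$. Resampling and Hoeffding's inequality show that, with probability at least $1-\epsilon$, all these points satisfy
$$
G(E(y_B))\le\sqrt{\frac{L+\ell\ln(e\nu)}{2n}}+\frac\ell n\le\sqrt{\frac L{2n}}+2\sqrt{\frac\ell n}.
$$

Now suppose that $L<\ell\ln^2(e\nu)$. Let $m=\lfloor\frac14\log_2\nu\rfloor$ and $\delta=2^{-m}$, so that $\nu^{-1/4}\le\delta\le2\nu^{-1/4}$. Take $\mathcal B_0,\dots,\mathcal B_m$ from Lemma A.2, and put $x=\ell\nu^{1/4}/8$. Fix $B$ and condition on $(K_i)_{i\in B}$.

*Case 1: $y_B\notin\mathcal V_\delta$.* Fix $y'\prec y_B$ with $r(y')<r(y_B)-\delta$. If $y_B=\hat y_\gamma$ for some $\gamma$, then $\hat r(y')>\gamma\ge\hat r(y_B)$. Resampling changes $\hat r(y')-\hat r(y_B)$ by at most $2/\nu\le\delta/2$. By Hoeffding's inequality, $y_B$ is selected at some level with probability at most $e^{-n\delta^2/8}\le e^{-x}$.

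*Case 2: $y_B\in\mathcal V_\delta$.* Fix $F_B\in\mathcal B_m$ within distance $7\delta$ of $E(y_B)$. By resampling and Bernstein's inequality, except with probability $e^{-x}$,
$$
G(E(y_B))-G(F_B)\le\sqrt{\frac{14\delta x}n}+\frac{2x}n+\frac{2\ell}n\le5\sqrt{\frac\ell n}.
$$
The event $F_B$ is linked, because $\mathcal V_\delta\subseteq\mathcal V_{2^{-j}}$ for all $j\le m$.

Summed over $B$, the exceptional probabilities are at most $(e\nu)^\ell e^{-x}$. For large $\nu$ this is at most $\epsilon/2$, since $L<\ell\ln^2(e\nu)$. Lemma A.1, with $H=1$ and failure probability $\epsilon/2$, bounds all the $G(F_B)$ and completes the proof. ∎

### A.4. Proofs for Section 6

**Proof of Theorem 4.** *Step 1: upper bounds.* The certificate $U\equiv1$ shows that the price is at most $1$. By Theorem 1, it remains to count pieces.

For the Box score, $\kappa(z,\cdot)$ is piecewise linear. Each vertex of its epigraph uniquely minimizes $\tau+\theta k$ for an open interval of $\theta>0$. That minimization is a nominal knapsack with item values $\hat d_j-\theta\beta_j$. Its greedy solution changes only when two value-to-price ratios cross or one changes sign. Hence $M\le\binom{J+1}2+2$.

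For the Budget score, $\kappa(z,\cdot)$ is obtained by inverting
$$
k\mapsto\max\{\hat d^\top x:\ x\in\mathcal X,\ x_j\le k/\beta_j\text{ for all }j\}.
$$
The greedy order does not depend on $k$. A breakpoint occurs only when $k=\beta_j$, or when a prefix of that order first exhausts the budget. Hence $M\le2J+2$.

For the Ellipsoid score, the minimizer of $x^\top\Sigma x$ in (2) is unique. The target constraint is tight when $\tau<c_0$, since otherwise $x$ could be scaled down. Fix one of the at most $2\cdot3^J$ patterns of active constraints of $\mathcal X$. The Karush–Kuhn–Tucker conditions for this pattern are linear in $\tau$, $x$ and the multipliers. The points $(\tau,x^*(z,\tau))$ with this pattern therefore form a convex set, so $x^*$ is affine on the corresponding interval. Hence $M\le2\cdot3^J+2$.

The Box and Budget lower bounds follow from Theorem 2 with $H=J$. The remaining steps prove the Ellipsoid lower bound.

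*Step 2: a linear program with all violation patterns.* Let $m=\lfloor(J-2)/3\rfloor$, $c_0=0$ and $\mathcal X=[0,1]^J$. Name $3m+2$ of the coordinates $x_0$, $g_0,\dots,g_m$ and $s_1,s_1',\dots,s_m,s_m'$. Write $Nx=0$ for the equations
$$
s_i=g_{i-1}-g_i/2,\qquad s_i'=x_0-g_{i-1}-g_i/2,\qquad i=1,\dots,m .
$$
On $\mathcal X$ they encode $g_i\le2\min\{g_{i-1},\,x_0-g_{i-1}\}$.

The contexts are $z\in\{1,\dots,m\}$. With $\zeta=5^{-m-1}$, define the forecast by
$$
\hat d(z)^\top x=\frac\zeta2x_0+\sum_{i=0}^mw_ig_i,\qquad w_i=5^{-i}-\zeta\,\mathbf 1\{i=z\}.
$$
For $k\in[0,1]$, let $\Phi_z(k)$ be the maximum of this expression over $x\in\mathcal X$ with $Nx=0$ and $g_0\le k$. Taking $x_0=1$ is optimal.

Let $T(y)=\min\{2y,2-2y\}$. Define $\phi_m(y)=w_my$ and $\phi_i(y)=w_iy+\phi_{i+1}(T(y))$. By backward induction, $\phi_i$ is $\frac53\,5^{-i}$-Lipschitz. It is also strictly increasing, since $w_i\ge\frac45\,5^{-i}$ while $\phi_{i+1}\circ T$ is $\frac23\,5^{-i}$-Lipschitz. It is therefore optimal to take each $g_i$ as large as possible in turn, which gives $g_i=T^i(k)$ and
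$$
\Phi_z(k)=\psi(k)+\zeta\big(\tfrac12-T^z(k)\big),\qquad\psi(k)=\sum_{i=0}^m5^{-i}T^i(k).
$$
Both $\Phi_z$ and $\psi$ are continuous and strictly increasing, and $\Phi_z(1)>\psi(1)$.

Every point of $(0,1)$ has one $T$-preimage in $(0,\frac12)$ and one in $(\frac12,1)$. Thus, for each $A\subseteq\{1,\dots,m\}$, there is a rational $k_A\in(0,1)$ with $T^z(k_A)>\frac12$ for $z\in A$ and $T^z(k_A)<\frac12$ for $z\notin A$. Associate with $A$ the pair
$$
(\tau_A,\Delta_A)=(-\psi(k_A),\,k_A)\in\Gamma_{\mathbb Q}.
$$
The number $\kappa^0(z,A)=\min\{k:\Phi_z(k)\ge\psi(k_A)\}$ is greater than $k_A$ if $z\in A$, and less than $k_A$ otherwise.

*Step 3: realization by an Ellipsoid score.* Let $\mathbf e$ be the unit vector of the coordinate $g_0$. Take $\beta=1$ and
$$
\Sigma=\mathbf e\mathbf e^\top+\lambda^{-1}N^\top N+\lambda I,\qquad\lambda>0 .
$$
Call $D=\hat d(z)-\mathbf e$ the *adverse* outcome. Its score is at most $1$, because $\Sigma\succeq\mathbf e\mathbf e^\top$. The target constraint is tight at $\tau_A<0$, so the adverse excess cost is $\mathbf e^\top x^*$. Using a solution from Step 2 as a feasible point in (2), we obtain
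$$
\mathbf e^\top x^*\le R(\tau_A)\le\kappa(z,\tau_A)\le\sqrt{\kappa^0(z,A)^2+\lambda J}.
$$

As $\lambda\downarrow0$, this bound forces $Nx^*\to0$. Every limit point of $x^*$ is then feasible in Step 2, so $\liminf\mathbf e^\top x^*\ge\kappa^0(z,A)$. Both the excess cost and $R(\tau_A)$ therefore converge to $\kappa^0(z,A)$.

There are finitely many pairs $(z,A)$. Fix $\lambda$ so small that, at the adverse outcome, each of these two quantities exceeds $\Delta_A$ exactly when $z\in A$. At the outcome $D=\hat d(z)$, both are zero.

*Step 4: a testing bound.* Put $t=\frac1{30}\min\{1,\sqrt{m/n}\}$, and draw $\sigma$ uniformly from $\{\pm1\}^m$. Let $Z$ be uniform. Given $Z=z$, let the outcome be adverse with probability $(1+t\sigma_z)/2$, and equal to $\hat d(z)$ otherwise. With $\sigma(A)=\sum_{z\in A}\sigma_z$,
$$
p(\tau_A,\Delta_A)=r(\tau_A,\Delta_A)=\frac{|A|+t\,\sigma(A)}{2m}.
$$

Let $U$ be valid, and put
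$$
\mathcal G=\Big\{A:\ U(\tau_A,\Delta_A)<\frac{|A|}{2m}+\frac t{16}\Big\}.
$$
Let $\mathcal E$ be the event that $|\mathcal G|\ge2^m/4$ and $\sigma(A)<m/8$ for all $A\in\mathcal G$. The second requirement holds whenever $p\le U$.

We first bound the probability that $\mathcal E$ would have if $\sigma$ were independent of $U$. Fix $\mathcal G$ with $|\mathcal G|\ge2^m/4$, and let $A_\sigma=\{z:\sigma_z=1\}$. We have $\sigma(A)=|A_\sigma|-|A\triangle A_\sigma|$. So $\mathcal E$ requires either that $|A_\sigma|<3m/8$, or that $A_\sigma$ is at Hamming distance more than $m/4$ from $\mathcal G$.

The first event has probability at most $e^{-m/32}$. The distance vanishes with probability at least $1/4$, so McDiarmid's inequality bounds its mean by $\sqrt{m\ln2}$, which is at most $m/8$ for large $m$. A second application bounds the probability of the second event by $e^{-m/32}$. Under independence, $\mathcal E$ thus has probability at most $2e^{-m/32}$.

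Each observation has relative entropy at most $t^2$ from the law with $t=0$. Hence the mutual information between $\sigma$ and $U$ is at most $nt^2\le m/900$. The data-processing inequality gives, for large $m$,
$$
\mathbb P(\mathcal E)\le\frac{m/900+\ln2}{m/32-\ln2}\le0.05 .
$$
By validity, $\mathbb P\{|\mathcal G|\ge2^m/4\}\le0.15$.

Finally, draw $A$ uniformly and independently of everything else. Then $\mathbb P\{A\in\mathcal G\}\le0.4$. Chebyshev's inequality gives $\mathbb P\{\sigma(A)>m/16\}\le128/m<0.1$ for large $m$. With probability greater than $1/2$, neither event occurs, and then
$$
U(\tau_A,\Delta_A)\ge r(\tau_A,\Delta_A)+t/32 .
$$
By averaging, the same holds for some fixed $\sigma$ and $A$. Therefore $\Pi_n(\Gamma_{\mathbb Q})\ge t/32\ge c\min\{1,\sqrt{J/n}\}$. ∎
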